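\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\ave}{\operatorname{ave}}

\title{Maximum Resolution and Zero Contamination\\
for Screening Quantitative Factors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Yang and Lin [arXiv:1409.1012] studied the contamination of linear effects by
effects whose order exceeds the strength of an orthogonal array. We ask up to
which order this contamination can be removed completely. For arrays of
strength two with $n$ runs and $m$ factors at $s$ equally spaced levels, that
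order is $R-2$, where $R$ is the resolution shared by all minimum
contamination and minimum $\beta$-aberration designs. Let $s$ be a prime power
and $n=s^u$, with $2\le u<m\le(n-1)/(s-1)$. We prove that $R$ lies between two
absolute constant multiples of $\log_2n/\log_2(2+m/\log_2n)$, a quantity that
does not involve $s$. For fixed $u$ and $m$ and almost all primes $s$, we prove
that $R=\log_2n+O(\log\log n)$, although the strength is at most $u$. The
sharp upper bound comes from a congruence modulo $2^R$. The lower bounds come
from an existence theorem for arbitrary $s$: subject to the necessary
divisibility conditions, an array of strength one or two with
$\beta_1=\cdots=\beta_t=0$ exists once $n\ge2^t\binom{m+t}{t}^{\kappa}$, where
$\kappa$ is an absolute constant. This includes orthogonal Latin squares and
Latin hypercubes. The proof is probabilistic, and $\kappa$ is not computed.

\medskip\noindent
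\emph{MSC:} 62K15, 62K05, 05B15.\\
\emph{Keywords:} alias matrix, $\beta$-wordlength pattern, Latin hypercube,
Latin square, orthogonal array, resolution.
\end{abstract}

\section{Introduction}\label{se:intro}

A screening experiment with quantitative factors is usually analyzed by
fitting the linear effects alone. Polynomial effects of higher order then bias
the estimates. The \emph{contamination} $\lambda_k$ measures the bias due to
the effects of order $k$, and the \emph{minimum contamination criterion}
minimizes $\lambda_2,\lambda_3,\ldots$ in turn. The \emph{minimum
$\beta$-aberration criterion} of \citet{CY} does the same with the
$\beta$-wordlength pattern $\beta_1,\beta_2,\ldots$. Under either criterion,
the first task is to make as many leading terms as possible equal to zero.
This is the maximum resolution problem for quantitative factors.

\citet{TX} connected the two patterns at orders up to the strength of the
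array. \citet{YL} obtained the connection at all orders for three-level arrays
and showed that the criteria can rank designs differently. \citet{LYC} showed
that the optimal designs can differ too. These papers leave open how far beyond
the strength the contamination of an optimal design stays equal to zero.

Several constructions give partial information. Strength $t$ implies
$\beta_1=\cdots=\beta_t=0$, and arrays of any strength are supplied by the
general theorem of \citet{KLP}, but with $s$ levels they need at least $s^t$
runs. If $s$ is a high power of a small prime, one can do better by assembling
the levels from their digits, as in the cubature formulas of \citet{Ku}. This
device is unavailable for prime $s$. In that case the linear level
permutations of \citet{TX} and the Williams transformation of \citet{WX} give
mirror-symmetric arrays with $s^2$ runs. They remove $\lambda_2$ but in general
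not $\lambda_3$. Folded Latin hypercubes such as those of \citet{Ye} offer the
same guarantee. We know of no earlier result giving $\lambda_2=\lambda_3=0$
with $s^2$ runs and three or more factors for all large primes $s$.

We determine the order of magnitude of the maximum resolution $R$ for all
parameters of regular fractional designs of strength at least two, the maximum
being taken over regular and nonregular arrays. If $s$ is a prime power,
$n=s^u$ and $2\le u<m\le(n-1)/(s-1)$, then
\[
R\asymp\frac{\log_2n}{\log_2(2+m/\log_2n)}
\]
with absolute constants. For fixed $u$ and $m$ and almost all primes $s$ we
also find the leading constant:
\[
R=\log_2n+O(\log\log n).
\]
In this regime each doubling of the run size removes, asymptotically, one more
order of contamination. For example, for almost all primes $s$ the best Latin
square of order $s$ has no contamination up to order $(2+o(1))\log_2s$, and no
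three-factor design with $s$ levels and $s^2$ runs has asymptotically higher
resolution. The limit is not set by degrees of freedom, which would allow
order $s^{2/3}$. It is set by a parity obstruction. Most of our work goes into
an existence theorem, valid for every $s$, that matches this obstruction.

Section~\ref{se:bk} defines resolution and relates it to contamination.
Section~\ref{se:th} gives necessary conditions and sufficient conditions on the
run size. Section~\ref{se:comp} derives the maximum resolution and compares the
bounds. Section~\ref{se:re} contains concluding remarks. All proofs are in the
Appendix.

\section{Background and notation}\label{se:bk}

Logarithms are to base 2. Let $s\ge2$, $[s]=\{0,\ldots,s-1\}$ and
$\Omega=[s]^m$, and write $\ave f$ for the average of $f$ over $\Omega$. A
design $D$ is a list of $n$ points of $\Omega$, with repetitions allowed. It is
an $OA(n,s^m,r)$ if, for any $r$ factors, all level combinations occur equally
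often. It has \emph{index one} if $n=s^r$. An array of index one is a Latin
hypercube when $r=1$, and a set of $m-2$ mutually orthogonal Latin squares when
$r=2$.

Let $c_0=1,c_1,\ldots,c_{s-1}$ be the orthonormal polynomials for the uniform
distribution on $[s]$. For $\alpha\in\Omega$ put
$C_\alpha(x)=\prod_ic_{\alpha_i}(x_i)$ and $|\alpha|=\sum_i\alpha_i$, and let
$\|\alpha\|_0$ be the number of nonzero entries of $\alpha$. Let $\cP_t$ be the
space of functions on $\Omega$ given by real polynomials of total degree at
most $t$. The $C_\alpha$ with $|\alpha|\le t$ form an orthonormal basis of
$\cP_t$. Another basis is
\[
B_\alpha(x)=\prod_{i=1}^m\binom{x_i}{\alpha_i},\qquad
\alpha\in\Omega,\quad|\alpha|\le t.
\]
The coefficients of $f$ in this basis are its forward differences at $0$. Hence
$f$ is integer valued if and only if they are integers.

The $\beta$-wordlength pattern of $D$ is given by
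\[
\beta_k=\sum_{|\alpha|=k}\Big\{\frac1n\sum_{x\in D}C_\alpha(x)\Big\}^2 .
\]
The \emph{resolution} $R(D)$ is the least $k\ge1$ with $\beta_k>0$. It is
infinite only for replicated full factorials. Thus $R(D)>t$ if and only if
\begin{equation}\label{eq:mom}
\sum_{x\in D}f(x)=n\ave f\qquad\text{for all }f\in\cP_t .
\end{equation}
Let $\mathbf Z_k$ be the matrix whose columns are the $C_\alpha$ with
$|\alpha|=k$, evaluated at the runs. If $\beta_1=\beta_2=0$, as in any array of
strength two, the alias matrix of the $k$th-order effects on the linear effects
and the contamination are
\[
\mathbf A_k=(\mathbf Z_1^T\mathbf Z_1)^{-1}\mathbf Z_1^T\mathbf Z_k
=n^{-1}\mathbf Z_1^T\mathbf Z_k,\qquad
\lambda_k=\operatorname{tr}(\mathbf A_k^T\mathbf A_k).
\]
The two patterns have the following elementary connection.

\begin{proposition}\label{pr:eq}
Suppose that $\beta_1=\beta_2=0$ and $k\ge2$. Then
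$\lambda_2=\cdots=\lambda_k=0$ if and only if $R(D)\ge k+2$.
\end{proposition}

Let $R(n,m,s)$ be the largest resolution of an $OA(n,s^m,2)$. By
Proposition~\ref{pr:eq}, every minimum contamination design and every minimum
$\beta$-aberration design in this class has resolution $R=R(n,m,s)$. If $R$ is
finite, the first nonzero contamination of such a design is $\lambda_{R-1}$.

\begin{example}\label{ex:nine}
The $OA(9,3^3,2)$ defined by $x_1+x_2+x_3\equiv0\pmod3$ has resolution 4, so
$\lambda_2=0$ and $\lambda_3>0$. The sum of the levels is even in two runs and
odd in seven. The difference $F=2-7$ satisfies $3F-1=-2^4$. We shall see that
$3F-1$ must be divisible by $2^{R(D)}$ for every design of this size.
\end{example}

\section{Run sizes for a given resolution}\label{se:th}

Given $s$ and $m$, call $n$ \emph{$t$-admissible} if
\begin{equation}\label{eq:adm}
n\ave B_\alpha=n\prod_{i=1}^m\frac1s\binom{s}{\alpha_i+1}\in\Z
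\qquad\text{for all }\alpha\in\Omega\text{ with }|\alpha|\le t .
\end{equation}

\begin{proposition}\label{pr:nec}
Let $D$ be any design with $n$ runs and $R(D)>t$.
\begin{enumerate}
\item[(a)] The number $n$ is $t$-admissible.
\item[(b)] $n\ge\#\{\alpha\in\Omega:|\alpha|\le t/2\}$.
\item[(c)] If $s^m\nmid n$ and $\ell$ is a prime not dividing $s$, then
$\ell^{(t+1)/(\ell-1)}\le n(s+\lfloor\ell/2\rfloor)$.
\item[(d)] If $s$ is odd and $n=s^u$ with $u<m$, then
$F=\sum_{x\in D}(-1)^{x_1+\cdots+x_{u+1}}$ satisfies
\[
sF\equiv1\pmod{2^{t+1}},\qquad|F|\le n .
\]
\end{enumerate}
\end{proposition}

Parts (a) and (b) are the usual divisibility condition and the usual bound of
Rao type. Parts (c) and (d) are of a different kind. For odd $s$ and
$s^m\nmid n$ they force $n\ge2^{t+1}/(s+1)$, even with very few factors. Their
proof evaluates the design at a root of unity, as \citet{Bo} did for
polynomials with a multiple zero at $1$. Exponential lower bounds of arithmetic
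origin also occur in the Hilbert--Kamke problem \citep{Ar} and for rational
designs on ellipses \citep{MSS}.

To match the exponential $2^t$ by a construction, we need to know which
polynomials are almost integer valued. The density of a subset of a grid is the
proportion of grid points that it contains.

\begin{lemma}\label{le:int}
Let $d,t\ge1$ and $w=\binom{d+t}{t}$, and let $f$ be a real polynomial of
degree at most $t$ on $[s]^d$. Let $X\subset[s]^d$ have density at most
$\{w\log(2s)\}^{-30}$.
\begin{enumerate}
\item[(a)] If $|f|\le\delta$ outside $X$, then $|f|\le2w^3\delta$ on $[s]^d$.
\item[(b)] If $0\le\delta<2^{-t-1}$ and $f$ is within $\delta$ of an integer at
every point outside $X$, then there is a polynomial $p$ of degree at most $t$,
integer valued on $[s]^d$, such that $|f-p|\le2w^3\delta$ on $[s]^d$.
\end{enumerate}
\end{lemma}

The tolerance $2^{-t-1}$ does not depend on $s$. It is the source of the factor
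$2^t$ in our main theorem.

\begin{theorem}\label{th:ex}
There is an absolute constant $\kappa$ with the following property. Let
$r\in\{1,2\}$, $s\ge2$, $m>r$ and $t>r$, and suppose that
\begin{equation}\label{eq:size}
n\ge2^t\binom{m+t}{t}^{\kappa}.
\end{equation}
Then an $OA(n,s^m,r)$ with $\beta_1=\cdots=\beta_t=0$ exists if and only if
$s^r\mid n$ and $n$ is $t$-admissible.
\end{theorem}

Because $s$ does not appear in (\ref{eq:size}), the theorem applies to arrays
of index one. For fixed $m$, the bound is $2^t$ times a polynomial in $t$.

The proof starts from an array with many small subarrays, obtained from the
construction of \citet{Wi}, and labels its symbols at random. Each subarray can
be switched between two states without changing the strength. A pigeonhole
argument on subset sums, going back to \citet{Wr}, shows that one typical
change of the moments can be reproduced by many disjoint sets of switches. Some
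of these sets are held in reserve, as in the absorbing method of \citet{RRS}.
The other switches solve (\ref{eq:mom}) up to a small error, by linear
programming and rounding in the manner of \citet{BF}. Lemma~\ref{le:int}, whose
proof resembles a low-degree test \citep{RS}, shows that the reserve can cancel
this error exactly.

\section{Maximum resolution and comparison of the bounds}\label{se:comp}

Suppose that
\begin{equation}\label{eq:reg}
s\text{ is a prime power},\qquad n=s^u,\qquad 2\le u<m\le\frac{n-1}{s-1}.
\end{equation}
These are exactly the parameters of the regular proper fractions of strength at
least two. Over this whole range, Proposition~\ref{pr:nec} and
Theorem~\ref{th:ex} determine the maximum resolution up to a constant factor.

\begin{theorem}\label{th:order}
There are absolute constants $\kappa_1,\kappa_2>0$ such that, under
(\ref{eq:reg}),
\[
\kappa_1\frac{\log n}{\log(2+m/\log n)}\le R(n,m,s)\le
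\kappa_2\frac{\log n}{\log(2+m/\log n)} .
\]
\end{theorem}

In particular, $R(n,m,s)$ has order $u\log s$ when $m=O(\log n)$, while the
strength cannot exceed $u$. Treating the factors as quantitative therefore
gains a factor of order $\log s$ in this range. For odd $s$ we can be more
precise. A statement holds for \emph{almost all primes} if the exceptions have
density zero among the primes.

\begin{theorem}\label{th:sharp}
Assume (\ref{eq:reg}) with $s$ odd. Then
\begin{equation}\label{eq:two}
\log n-\kappa\log\binom{m+\lfloor\log n\rfloor}{m}<R(n,m,s)\le\log n+\log(s+1).
\end{equation}
Moreover, the following hold.
\begin{enumerate}
\item[(a)] If $u\to\infty$ and $m=o(\log n)$, then $R(n,m,s)=(1+o(1))\log n$.
\item[(b)] If $u$ and $m$ are fixed, then for almost all primes $s$,
\[
R(n,m,s)=\log n+O(\log\log n),
\]
where the implied constant depends only on $m$.
\end{enumerate}
The upper bounds hold for all designs with these parameters, whatever their
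strength.
\end{theorem}

The case $u=2$ is that of the $s^2$-run designs tabulated by \citet{WX}. By
(\ref{eq:two}), for fixed $m$ and every large prime $s$ some array of this size
has no contamination up to order $(2-o(1))\log s$. Part (b) shows that the
constant 2 cannot be increased. Consequently the base 2 in (\ref{eq:size})
cannot be decreased.

Table~\ref{tb:sum} compares two of the upper bounds for Latin squares. The
congruence is already the stronger one at seven levels, and it depends
irregularly on $s$. We do not claim that these bounds are attained, except at
$s=3$ (Example~\ref{ex:nine}).

\begin{table}[ht]
\centering
\caption{Upper bounds on $R(s^2,3,s)$ from Proposition~\ref{pr:nec}.}
\label{tb:sum}
\medskip
\begin{tabular}{lcccccccc}
\hline
$s$ & 3 & 5 & 7 & 11 & 13 & 17 & 19 & 23\\
\hline
Degrees of freedom, part (b) & 4 & 8 & 10 & 16 & 18 & 22 & 22 & 26\\
Congruence, part (d) & 4 & 6 & 6 & 10 & 8 & 12 & 9 & 11\\
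\hline
\end{tabular}
\end{table}

Taking $r=1$ and $s=n$ gives corresponding results for Latin hypercubes.

\begin{theorem}\label{th:lh}
Let $m\ge2$.
\begin{enumerate}
\item[(a)] If $t\ge2$ and (\ref{eq:size}) holds, then a Latin hypercube with
$n$ runs, $m$ factors and resolution greater than $t$ exists if and only if $n$
is $t$-admissible for $s=n$.
\item[(b)] For fixed $m$ and almost all primes $n$, the largest resolution of a
Latin hypercube with $n$ runs and $m$ factors is $\log n+O(\log\log n)$.
\end{enumerate}
\end{theorem}

\begin{example}
For Latin hypercubes, 2-admissibility says that $n\not\equiv2\pmod4$. This is
the condition found by \citet{LBST} for orthogonal Latin hypercubes. For
$m\ge4$, 3-admissibility says that $n$ is odd or divisible by 8. Similarly,
4-admissibility says that $n$ is odd or divisible by 16, and that $n$ is prime
to 3 or divisible by 9. So, for fixed $m\ge4$ and large $n$, the last two
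conditions characterize the run sizes of orthogonal Latin hypercubes with
$\lambda_2=\lambda_3=0$.
\end{example}

\section{Concluding remarks}\label{se:re}

The minimum contamination and minimum $\beta$-aberration criteria may select
different arrays, but the selected arrays always have the same resolution.
Under (\ref{eq:reg}), the order of magnitude of this resolution is governed by
two constraints: the number of polynomial effects when there are many factors,
and a congruence when there are few.

Theorem~\ref{th:ex} is an existence result. The constant $\kappa$ given by the
proof is large, so the theorem does not provide designs of the sizes used in
physical experiments. We have not determined the leading constant for even $s$,
or for $m$ of order $\log n$ or larger. We also do not know whether
Theorem~\ref{th:sharp}(b) holds for all primes.

\appendix
\section{Proofs}

\subsection{Proof of Proposition~\ref{pr:eq}}

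The entries of $\mathbf A_j$ are the averages over $D$ of $c_1(x_i)C_\alpha(x)$
with $|\alpha|=j$. For $j\ge2$ their averages over $\Omega$ are zero. Since
$\beta_1=\beta_2=0$, it follows that $\lambda_2=\cdots=\lambda_k=0$ if and only
if $c_1(x_i)p(x)$ has the same average over $D$ as over $\Omega$ for all $i$
and all $p\in\cP_k$. These products and the constants span $\cP_{k+1}$. Now
apply (\ref{eq:mom}).\qed

\subsection{Proof of Proposition~\ref{pr:nec}}

Part (a) follows by taking $f=B_\alpha$ in (\ref{eq:mom}). Part (b) holds
because the $C_\alpha$ with $|\alpha|\le t/2$ are orthonormal on $D$.

For (c), let $\zeta$ be a primitive $\ell$th root of unity, and put
\[
\gamma=\sum_{a\in[s]}\zeta^a,\qquad
F_j=\sum_{x\in D}\zeta^{x_1+\cdots+x_j}\quad(0\le j\le m).
\]
Expand each $\zeta^{x_i}$ as $\sum_a(\zeta-1)^a\binom{x_i}{a}$. This shows that
$\zeta^{x_1+\cdots+x_j}$ is congruent modulo $(\zeta-1)^{t+1}$ to a polynomial
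in $x_1,\ldots,x_j$ of degree at most $t$ with values in $\Z[\zeta]$. Applying
(\ref{eq:mom}) to that polynomial and multiplying by $s^j$ gives
\begin{equation}\label{eq:cong}
s^jF_j\equiv n\gamma^j\pmod{(\zeta-1)^{t+1}} .
\end{equation}
As $\ell\nmid s$, the integer $s$ is invertible modulo $(\zeta-1)^{t+1}$. Hence
$(\zeta-1)^{t+1}$ divides $sF_{j+1}-\gamma F_j$ for each $j<m$.

If all these differences vanish, then $s^mF_m=n\gamma^m$. But
$\gamma=(\zeta^s-1)/(\zeta-1)$ is a unit of $\Z[\zeta]$, so $n/s^m$ is an
algebraic integer, contrary to $s^m\nmid n$. Some difference is therefore
nonzero, and its norm is at least $\ell^{t+1}$ in absolute value. Up to sign,
$\gamma$ is a sum of at most $\lfloor\ell/2\rfloor$ roots of unity. So each of
the $\ell-1$ conjugates of the difference has modulus at most
$n(s+\lfloor\ell/2\rfloor)$. This proves (c).

For (d), take $\ell=2$ and $j=u+1$ in (\ref{eq:cong}). Then $\gamma=1$, and the
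odd factor $s^u$ can be cancelled.\qed

\subsection{Proof of Lemma~\ref{le:int}}

In this proof $\Omega$, $\cP_t$ and $\ave$ refer to $[s]^d$.

(a) We first show that $c_k^2\le32k^2$ on $[s]$ for $k\ge1$. This is clear if
$s\le8k^2$, since $c_k^2\le s$. Otherwise let $M$ be the maximum of $|c_k|$ on
the real interval $[0,s-1]$. The Markov inequality for polynomials gives
$|c_k'|\le2k^2M/(s-1)$ there. Hence $|c_k|\ge M/2$ on a subinterval of length
$(s-1)/(4k^2)$, which contains at least $s/(4k^2)-1\ge s/(8k^2)$ levels. As
$c_k^2$ has average 1, we get $M^2\le32k^2$.

Now $32k^2\le(k+1)^5$, and $\prod_i(\alpha_i+1)\le w$ when $|\alpha|\le t$. So
$C_\alpha^2\le w^5$. By the Cauchy--Schwarz inequality,
$\|f\|_\infty^2\le w^6\ave f^2$ for $f\in\cP_t$. If $|f|\le\delta$ outside a
set of density at most $w^{-6}/2$, then
$\|f\|_\infty^2\le w^6\delta^2+\|f\|_\infty^2/2$. This proves (a), and proves
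it for every exceptional set of density at most $w^{-6}/2$.

(b) For $x\notin X$, let $z(x)$ be the integer nearest to $f(x)$. Let $H$ be
the largest power of 2 not exceeding $\max\{1,s/(t+1)\}$, so that $s\le4tH$.
Call $h=1,2,4,\ldots,H$ the \emph{scales}. For every scale $h$, each residue
class modulo $h$ contains at least $\min\{s,t+1\}$ levels. Put
\[
U(x,h,k)=\{x+h\gamma:\gamma\in\Z^d,\ \|\gamma\|_1\le k\}\cap\Omega .
\]

\emph{Step 1: local interpolation.} We claim that a member of $\cP_t$ is
determined by its values on $U(x,h,t)$. We also claim that, if $U(x,h,10t)$
avoids $X$, then $z$ agrees on $U(x,h,5t)$ with some $p_{x,h}\in\cP_t$, which is
integer valued when $h=1$.

List the levels congruent to $x_i$ modulo $h$ as
$\xi_{i,0},\xi_{i,1},\ldots$, in nondecreasing order of distance from $x_i$.
The first $a+1$ of them form an arithmetic progression with difference $h$ that
has $\xi_{i,a}$ as an endpoint, and $ah/2\le|\xi_{i,a}-x_i|\le ah$. Write
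$\xi_\alpha=(\xi_{1,\alpha_1},\ldots,\xi_{d,\alpha_d})$ whenever this is
defined. Then
\[
U(x,h,k/2)\subset\{\xi_\alpha:|\alpha|\le k\}\subset U(x,h,k).
\]
The Newton polynomials $\prod_i\prod_{a<\alpha_i}(y_i-\xi_{i,a})$, for
$\alpha\in\Omega$ with $|\alpha|\le t$, form a basis of $\cP_t$. The one
indexed by $\alpha$ is nonzero at $\xi_\alpha$, and it vanishes at
$\xi_{\alpha'}$ unless $\alpha'\ge\alpha$ in every coordinate. So interpolation
at the points $\xi_\alpha$ with $|\alpha|\le t$ has a unique solution in
$\cP_t$. This proves the first claim.

Let $p_{x,h}$ interpolate $z$ at these points. When $h=1$, the Newton
polynomial divided by $\prod_i\alpha_i!$ is a product of binomial coefficients
and equals $\pm1$ at $\xi_\alpha$. Hence $p_{x,1}$ is integer valued.

We show by induction on $|\alpha|$ that $z(\xi_\alpha)=p_{x,h}(\xi_\alpha)$ for
$t<|\alpha|\le10t$. Choose $0\le\mu\le\alpha$ with $|\mu|=t+1$. In coordinate
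$i$, take $\mu_i+1$ consecutive terms of the progression
$\{\xi_{i,0},\ldots,\xi_{i,\alpha_i}\}$, starting from the endpoint
$\xi_{i,\alpha_i}$. The product of these sets is a box with corner
$\xi_\alpha$, and its other points have smaller index sum. The mixed difference
of order $\mu$ on this box annihilates $\cP_t$. Its coefficients are integers
whose absolute values sum to $2^{t+1}$, and the coefficient of $\xi_\alpha$ is
$\pm1$. Its value on $z$ is an integer and equals its value on $z-f$, which is
at most $2^{t+1}\delta<1$ in absolute value. So it annihilates $z$, and hence
$z-p_{x,h}$. This completes the induction.

\emph{Step 2: comparing interpolants.} Call $x$ \emph{safe} if $U(x,h,10t)$
avoids $X$ for every scale $h$. There are at most $b=\log(2s)$ scales, and at
most $\binom{d+10t}{d}^2\le w^{20}$ integer vectors $\gamma$ with
$\|\gamma\|_1\le10t$. So the unsafe points have density at most
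$\varepsilon_1=bw^{20}(wb)^{-30}$.

Let $x$ be safe. For consecutive scales, $p_{x,h}$ and $p_{x,2h}$ both equal
$z$ on $U(x,2h,t)$, so they coincide. Denote the common polynomial by $p_x$. It
is integer valued, and $p_x(x)=z(x)$.

Suppose that safe points $x$ and $x'$ differ in one coordinate only, by $2^j$.
Put $h=\min\{2^j,H\}$. Then $2^j/h\le4t$, so $U(x',h,t)\subset U(x,h,5t)$.
Therefore $p_x=p_{x'}$.

\emph{Step 3: a global polynomial.} Choose $x$ and $y$ independently and
uniformly from $\Omega$. Move from $x$ to $y$ one coordinate at a time, letting
coordinate $i$ pass through the values
\[
x_i+\operatorname{sgn}(y_i-x_i)\,\big(|y_i-x_i|\bmod2^j\big),\qquad
j=0,\ldots,\lceil\log s\rceil .
\]
Each step is zero or has length a power of 2, and the path has at most $2db$
points. For given $j$ and $y_i-x_i$, the displayed value determines $x_i$. It
thus equals any given level with probability at most $(2s-1)/s^2$. The other
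coordinates are uniform and independent of it, so each point of the path is
unsafe with probability at most $2\varepsilon_1$.

With probability at least $1-4db\varepsilon_1$ the whole path is safe, and then
$p_x(y)=p_y(y)=z(y)$. Since $d\le w$ and $w\ge2$, we have
$4db\varepsilon_1\le w^{-6}/2$. Hence there is a safe $x$ such that
$|f-p_x|\le\delta$ outside a set of density at most $w^{-6}/2$. Apply the proof
of (a) to $f-p_x$.\qed

\subsection{Proof of Theorem~\ref{th:ex}}

Necessity is immediate from Proposition~\ref{pr:nec}(a). For sufficiency, put
$W=\binom{m+t}{t}$ and $Q=W\log(2s)$. Call a positive quantity \emph{moderate}
if it is at most $Q^c$ for an absolute constant $c$. Thus $m$, $t$ and $\log s$
are moderate.

It suffices to construct the array when $n\ge2^tQ^c$, for some absolute $c$.
Indeed, as $s\le n$, this inequality follows from
$n/\{\log(2n)\}^c\ge2^tW^c$. At $n=2^tW^\kappa$ we have
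$\log(2n)\le(\kappa+1)W$, and $W\ge6$. So for large $\kappa$ the last
inequality holds at that value of $n$, and its left side increases from there
on.

Let $V$ be the span of the $B_\alpha$ with $|\alpha|\le t$ and
$\|\alpha\|_0>r$. Equivalently, $V$ consists of the members of $\cP_t$ that
vanish at every point with at most $r$ nonzero coordinates. Let $V_\Z$ be the
lattice of integer-valued members of $V$. Let $\Lambda$ be its dual lattice,
consisting of the linear functionals on $V$ that take integer values on $V_\Z$.
For a functional $\varphi$ on $V$, put
\[
\|\varphi\|=\max\{|\varphi(f)|:f\in V,\ \|f\|_\infty\le1\}.
\]
The target is the functional $T(f)=n\ave f$, which lies in $\Lambda$ by
admissibility. An array of strength $r$ already satisfies (\ref{eq:mom}) for
$f=B_\alpha$ with $\|\alpha\|_0\le r$. So we need an $OA(n,s^m,r)$ for which
the functional $f\mapsto\sum_{x\in D}f(x)$ on $V$ equals $T$. We use three
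lemmas.

\begin{lemma}\label{le:base}
There are a moderate integer $L\ge5$ and an $OA(L^r,L^m,r)$, denoted by $A$,
with the following property. For every integer $S\ge10L^2$, some
$OA(S^r,S^m,r)$ contains a family of copies of $A$, called cells, no two of
which share a run. The cells are divided into at least $\{S/(4L)\}^{r-1}$
classes. Each class has at least $S/(2L)$ cells, and no two cells of a class
share a symbol in any factor.
\end{lemma}

\begin{proof}
For $r=1$ take $L=5$, let the arrays consist of the runs $(a,\ldots,a)$, and
form cells from disjoint sets of five runs.

Let $r=2$. \citet{CES} proved that, for all sufficiently large $v$, there are
more than $v^{1/91}/3$ mutually orthogonal Latin squares of order $v$. So there
is an $L\ge5$, bounded by a fixed power of $m$, such that an
$OA(v^2,v^{m+1},2)$ exists for every $v\ge L$. Fix any $OA(L^2,L^m,2)$ as $A$.

We recall the construction of \citet{Wi}. Write $S=qL+e$ with $L\le e<2L$. Take
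an $OA(q^2,q^{m+1},2)$, and call $e$ symbols of its last factor special. The
new symbols of each factor are the elements of $[q]\times[L]$, together with a
symbol $\infty_b$ for each special $b$. Consider a run $(a_1,\ldots,a_m,b)$. If
$b$ is not special, replace the run by a copy of $A$ that uses the symbols
$\{a_i\}\times[L]$ in factor $i$. If $b$ is special, take an array of strength
two and index one on the symbols $(\{a_i\}\times[L])\cup\{\infty_b\}$ that
contains the run $(\infty_b,\ldots,\infty_b)$, and use all its other runs.
Finally, add an $OA(e^2,e^m,2)$ on the symbols $\infty_b$. Any two symbols of
two different factors now occur together exactly once.

The cells arising from one nonspecial $b$ form a class. There are
$q-e\ge S/(4L)$ classes, each with $q\ge S/(2L)$ cells.
\end{proof}

A \emph{signed sum} of vectors is a linear combination with coefficients in
$\{-1,0,1\}$.

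\begin{lemma}\label{le:sum}
Let $v_0,\ldots,v_N$ be independent and identically distributed integer vectors
with at most $W$ coordinates, all bounded by $H$ in absolute value. The
probability that $v_0$ is not a signed sum of $v_1,\ldots,v_N$ is at most
$W\log\{2(N+1)H+1\}/(N+1)$.
\end{lemma}

\begin{proof}
Suppose that exactly $k$ of the $N+1$ vectors are not signed sums of the
others. Their $2^k$ subset sums are distinct, so $2^k\le\{2(N+1)H+1\}^W$. By
symmetry, the probability in question is the expectation of $k/(N+1)$.
\end{proof}

A labelling $y=(y_{i,a})\in[s]^{m\times L}$ assigns the level $y_{i,a}$ to
symbol $a$ of factor $i$ of $A$. It defines $F_y\in\Lambda$ by
\[
F_y(f)=\sum_{a\in A}f(y_{1,a_1},\ldots,y_{m,a_m}).
\]
For an $m$-tuple $\pi$ of permutations of $[L]$, put $y\pi=(y_{i,\pi_i(a)})$.
Let $\nu$ be the distribution of $F_{y\pi}-F_y$ when $y$ and $\pi$ are
independent and uniform. Such a functional has norm at most $2L^2$. Its values
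on the basis $B_\alpha$ are integers bounded by $L^2s^t$, and $\log(L^2s^t)$ is
moderate. So if $1/\varepsilon$ is moderate, the probability in
Lemma~\ref{le:sum} for the distribution $\nu$ is at most $\varepsilon$ for some
moderate $N$.

\begin{lemma}\label{le:gen}
There are moderate $K$ and $\rho$ such that, with probability at least $3/4$,
independent samples $g_1,\ldots,g_K$ from $\nu$ have both of the following
properties.
\begin{enumerate}
\item[(a)] Every functional $\varphi$ on $V$ equals $\sum_ja_jg_j$ for real
$a_j$ with $\sum_j|a_j|\le\rho\|\varphi\|$.
\item[(b)] Every $\varphi\in\Lambda$ equals $\sum_jb_jg_j$ for integers $b_j$
with $|b_j|\le\rho(\|\varphi\|+2^t)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $d=m+r+1$, $w=\binom{d+t}{t}$ and $\varepsilon=\{w\log(2s)\}^{-30}$. Since
$w\le W(t+1)^3$, both $w$ and $1/\varepsilon$ are moderate. Choose a moderate
$K$ such that the probability in Lemma~\ref{le:sum} is at most $\varepsilon/32$
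for $N=K$. By Markov's inequality, with probability at least $3/4$ the
functionals that are not signed sums of $g_1,\ldots,g_K$ have $\nu$-measure at
most $\varepsilon/8$. We assume this from now on.

\emph{Step 1: mixed differences.} Let $J$ be a set of $r+1$ factors,
$x\in[s]^m$ and $x'\in[s]^J$. Define
\[
\Delta_Jf(x,x')=\sum_{\sigma\subset J}(-1)^{|\sigma|}f(x^\sigma),
\]
where $x^\sigma$ is $x$ with $x_i$ replaced by $x_i'$ for $i\in\sigma$. For
$f\in V$, this is a polynomial of degree at most $t$ on $[s]^d$. We claim that,
for all $(x,x')$ outside a set of density at most $\varepsilon$, the functional
$f\mapsto\Delta_Jf(x,x')$ is an integer combination of the $g_j$ with
coefficients at most 8 in absolute value.

Fix a run $a$ of $A$. We can choose symbols $a_i'\ne a_i$, for $i\in J$, so
that $a$ is the only run whose $i$th symbol lies in $\{a_i,a_i'\}$ for every
$i\in J$. For $r=1$, choose the two symbols to be different. For $r=2$ and
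$J=\{i,j,k\}$, choose any $a_i'\ne a_i$. Next choose $a_j'\ne a_j$ so that the
run through $(a_i',a_j')$ does not have $a_k$ in factor $k$. Then choose
$a_k'\ne a_k$ different from the $k$th symbols of the runs through
$(a_i',a_j)$, $(a_i,a_j')$ and $(a_i',a_j')$. These choices are possible
because $L\ge5$. They suffice because no other run agrees with $a$ in two
factors.

Let $y$ and $\pi$ be independent and uniform. Obtain $y^\sigma$ from $y$ by
exchanging the labels of $a_i$ and $a_i'$ for each $i\in\sigma$. Put
$x_i=y_{i,a_i}$ and $x_i'=y_{i,a_i'}$, so that $(x,x')$ is uniform on $[s]^d$.
In the alternating sum of the $F_{y^\sigma}$, all runs other than $a$ cancel.
Thus
\[
\Delta_Jf(x,x')=\sum_{\sigma\subset J}(-1)^{|\sigma|}F_{y^\sigma}(f)
=-\sum_{\sigma\subset J}(-1)^{|\sigma|}(F_{y\pi}-F_{y^\sigma})(f).
\]
There are at most eight functionals $F_{y\pi}-F_{y^\sigma}$, and each has
distribution $\nu$. With probability at least $1-\varepsilon$ they are all
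signed sums of the $g_j$. This proves the claim.

Let $x^{[J]}$ be $x$ with $x_i$ replaced by $0$ for all $i\notin J$ with
$i<\max J$. Then
\begin{equation}\label{eq:rec}
f(x)=\sum_J\Delta_Jf(x^{[J]},0)\qquad\text{for }f\in V .
\end{equation}
To check this, take $f=B_\alpha$ with $\|\alpha\|_0>r$. The term indexed by $J$
equals $B_\alpha(x)$ if $J$ consists of the first $r+1$ indices with
$\alpha_i>0$, and it equals zero otherwise.

\emph{Step 2: real combinations.} Put $\rho_1=16Km^3w^3$. Suppose that $f\in V$
and $|g_j(f)|\le\eta$ for all $j$. By Step 1 and Lemma~\ref{le:int}(a), we have
$|\Delta_Jf|\le16Kw^3\eta$ everywhere. So (\ref{eq:rec}) gives
$\|f\|_\infty\le\rho_1\max_j|g_j(f)|$. By duality, (a) holds with $\rho_1$ in
place of $\rho$.

\emph{Step 3: the $g_j$ generate $\Lambda$.} Put
$\eta_0=1/(2^{t+2}L^2\rho_1)$. We prove the following statement.
\begin{quote}
$(*)$ If $f\in V$, $0\le\eta\le\eta_0$, and every $g_j(f)$ is within $\eta$ of
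an integer, then $\|f-f_0\|_\infty\le\rho_1\eta$ for some $f_0\in V_\Z$.
\end{quote}
By Step 1, $\Delta_Jf$ is within $8K\eta<2^{-t-1}$ of an integer outside a set
of density at most $\varepsilon$. Lemma~\ref{le:int}(b) gives an integer-valued
polynomial $p_J$ of degree at most $t$ with $|\Delta_Jf-p_J|\le16Kw^3\eta$. Put
$f_0(x)=\sum_Jp_J(x^{[J]},0)$. This is an integer-valued member of $\cP_t$, and
$\|f-f_0\|_\infty\le\rho_1\eta<1$ by (\ref{eq:rec}). Therefore $f_0$ vanishes
wherever $f$ does, and so $f_0\in V_\Z$. This proves $(*)$.

By Step 2 the $g_j$ generate a sublattice of $\Lambda$ of full rank. By $(*)$
with $\eta=0$, its dual is $V_\Z$. Hence it is $\Lambda$.

\emph{Step 4: small integer combinations.} Let
$\mathcal K=\{a\in\mathbb R^K:\sum_ja_jg_j=0\}$ and
$\Gamma=\mathcal K\cap\Z^K$. The subspace $\mathcal K$ is rational, so $\Gamma$
spans it, and the dual lattice $\Gamma^*$ in $\mathcal K$ is the orthogonal
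projection of $\Z^K$. The orthogonal complement of $\mathcal K$ consists of the
vectors $g(f)=(g_1(f),\ldots,g_K(f))$ with $f\in V$.

Suppose that the projection $z-g(f)$ of some $z\in\Z^K$ has Euclidean length at
most $\eta_0$. Take $f_0$ from $(*)$ with $\eta=\eta_0$. Every entry of the
integer vector $z-g(f_0)$ has absolute value at most
$\eta_0+2L^2\rho_1\eta_0<1$. Hence $z=g(f_0)$, and its projection is zero. Thus
all nonzero vectors of $\Gamma^*$ are longer than $\eta_0$.

The transference theorem of \citet{Ba} states that the covering radius of a
lattice of rank $k$, multiplied by the length of a shortest nonzero vector of
its dual, is at most $k/2$. So every point of $\mathcal K$ is within
$K/(2\eta_0)$ of $\Gamma$.

Given $\varphi\in\Lambda$, let $a$ be its real coefficient vector from Step 2
and $z$ an integer coefficient vector from Step 3. Then $a-z\in\mathcal K$.
Adding to $z$ a point of $\Gamma$ nearest to $a-z$ gives an integer coefficient
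vector $b$ with $|b_j|\le\rho_1\|\varphi\|+K/(2\eta_0)$. Both (a) and (b) now
hold with $\rho=2KL^2\rho_1$.
\end{proof}

\begin{proof}[Completion of the proof of Theorem~\ref{th:ex}]
Choose a moderate $N$ for which the probability in Lemma~\ref{le:sum}, for the
distribution $\nu$, is at most $1/(100K)$. Put $S_0=100m(NL)^2$.

\emph{Step 1: a random array with switches.} Write $n$ as a sum of terms $S^r$,
where each $S$ is a multiple of $s$ and $S\ge S_0$. For $r=1$, take the single
term $S=n$. For $r=2$ and $s\ge S_0$, take $n/s^2$ terms with $S=s$. For $r=2$
and $s<S_0$, we may assume that $n/s^2\ge S_0^2(S_0+1)^2$. Then $n/s^2$ is a
nonnegative integer combination of the coprime numbers $S_0^2$ and $(S_0+1)^2$,
and we use $S=sS_0$ and $S=s(S_0+1)$.

For each term take the array of Lemma~\ref{le:base}. Within each class, form as
many disjoint \emph{groups} of $N$ cells as possible. The total number $G$ of
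groups satisfies
\begin{equation}\label{eq:G}
G\ge n/(16L^2N).
\end{equation}
Independently for each array and each factor, assign levels to the $S$ symbols
uniformly at random, using each level $S/s$ times. Each cell $c$ receives a
labelling $y_c$ in this way. Give it also an independent uniform $m$-tuple
$\pi_c$ of permutations. In state 0 the cell is left as it is. In state 1 it is
replaced by its image under $\pi_c$, which is another array of strength $r$ and
index one on the same symbols. Whatever the states, the union of the labelled
arrays is an $OA(n,s^m,r)$.

For a vector $p=(p_c)$ of states, summation over the runs is the functional
\[
\Phi(p)=\Phi(\mathbf0)+\sum_cp_cv_c,\qquad v_c=F_{y_c\pi_c}-F_{y_c}.
\]
We use this formula for real $p$ as well. We must solve $\Phi(p)=T$ with all
$p_c\in\{0,1\}$.

\emph{Step 2: three simultaneous events.} Draw $g_1,\ldots,g_K$ from $\nu$,
independently of each other and of everything else. With probability at least
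$3/4$ they satisfy Lemma~\ref{le:gen}.

Call a group \emph{rich} if every $g_j$ is a signed sum of the $v_c$ of that
group. A group uses $NL$ distinct symbols in each factor. By comparing sampling
with and without replacement, its labels can be coupled with independent
uniform labels so that they differ with probability at most
$m(NL)^2/S\le1/100$. With independent uniform labels, its $v_c$ are independent
samples from $\nu$. So a group fails to be rich with probability at most
$1/50$. With probability at least $24/25$, at least $G/2$ groups are rich.

Next condition on the $\pi_c$, and put all cells in state 0, or all in state 1.
If $y$ and $y'$ are the levels of two distinct symbols of one factor of one
array, then for $k\ge1$
\[
E\,c_k(y)=0,\qquad E\,c_k(y)^2=1,\qquad E\,c_k(y)c_k(y')=-1/(S-1).
\]
Let $\|\alpha\|_0>r$. Two distinct runs of an array share at most $r-1$
symbols, so they differ in at least two factors with $\alpha_i>0$. The sum of
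$C_\alpha$ over one array therefore has mean zero and variance at most
$S^r\{1+(S^r-1)/(S-1)^2\}\le3S^r$. Its sum over the whole design has second
moment at most $3n$. For $0<\|\alpha\|_0\le r$ that sum is zero. Expanding $f$
in the $C_\alpha$ and using the Cauchy--Schwarz inequality gives
$E\|\Phi(p)-T\|^2\le3nW$ for $p=\mathbf0$ and $p=\mathbf1$. By convexity the
same holds for $p=\frac12\mathbf1$. So with probability at least $3/4$,
\begin{equation}\label{eq:mid}
\|\Phi(\tfrac12\mathbf1)-T\|\le(12nW)^{1/2}.
\end{equation}
The three failure probabilities sum to less than 1. Fix an outcome for which
all three events occur.

\emph{Step 3: the reserve.} In each rich group, fix representations
$g_j=\sum_c\theta_{c,j}v_c$ with $\theta_{c,j}\in\{-1,0,1\}$. Say that the
group is \emph{high for $j$} if $p_c=1$ when $\theta_{c,j}=1$ and $p_c=0$
otherwise. Say that it is \emph{low for $j$} if $p_c=1$ when $\theta_{c,j}=-1$
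and $p_c=0$ otherwise. Passing from low to high adds exactly $g_j$ to $\Phi$.

Put $M=\lceil\rho(2L^2W+2^t)\rceil$, which is at most $2^t$ times a moderate
quantity. By (\ref{eq:G}) we may assume that $2MK\le G/4$. For each $j$,
reserve $2M$ rich groups, using different groups for different $j$. Set $M$ of
them high for $j$ and the other $M$ low for $j$. Put $p_c=1/2$ for all
unreserved cells. By (\ref{eq:mid}), the functional $\varphi=T-\Phi(p)$
satisfies
\[
\|\varphi\|\le(12nW)^{1/2}+2MKNL^2 .
\]

\emph{Step 4: a fractional solution.} Write $\varphi=\sum_ja_jg_j$ as in
Lemma~\ref{le:gen}(a). There are $G'\ge G/4$ unreserved rich groups. For every
cell $c$ of these groups, add $\sum_ja_j\theta_{c,j}/G'$ to $p_c$. Each such
group then adds $\varphi/G'$ to $\Phi$, so now $\Phi(p)=T$. No coordinate has
moved by more than
\[
\frac{\rho\|\varphi\|}{G'}\le
\frac{64L^2N\rho}{n}\big\{(12nW)^{1/2}+2MKNL^2\big\}.
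\]
This is at most $1/2$ when $n\ge2^tQ^c$ and $c$ is a large absolute constant.
Hence all $p_c$ lie in $[0,1]$.

\emph{Step 5: an exact solution.} Keep the reserved cells fixed. The solutions
of $\Phi(p)=T$ with $0\le p_c\le1$ form a nonempty polytope, cut out of a cube
by at most $W$ linear equations. A vertex of this polytope has at most $W$
fractional coordinates. Round them to 0 or 1. The remaining error $T-\Phi(p)$
lies in $\Lambda$ and has norm at most $2L^2W$. By Lemma~\ref{le:gen}(b) it
equals $\sum_jb_jg_j$ for integers $b_j$ with $|b_j|\le M$. For each $j$,
switch $|b_j|$ of the groups reserved for $j$, from low to high if $b_j>0$ and
from high to low if $b_j<0$. The resulting states satisfy $\Phi(p)=T$.
\end{proof}

\subsection{Proof of Theorem~\ref{th:order}}

Write $R=R(n,m,s)$, so that $3\le R<\infty$. The denominator of
$s^{-1}\binom{s}{a+1}=(a+1)^{-1}\binom{s-1}{a}$ divides both $s$ and $a+1$.
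Hence the denominator of $\ave B_\alpha$ is a power of the prime dividing $s$,
and it is at most $\prod_i(\alpha_i+1)\le2^{|\alpha|}$. Therefore $n=s^u$ is
$t$-admissible whenever $2^t\le n$. If (\ref{eq:size}) held with $t=R$, then
Theorem~\ref{th:ex} would give an array of resolution greater than $R$. So
\begin{equation}\label{eq:low}
\log n<R+\kappa\log\binom{m+R}{R}.
\end{equation}
Put $\psi(x)=x\log(2+m/x)$. Since $\binom{m+R}{R}\le\{e(1+m/R)\}^R$,
inequality (\ref{eq:low}) gives $\log n\le(1+3\kappa)\psi(R)$.

In the other direction, apply Proposition~\ref{pr:nec}(c) with $t=R-1$ and
$\ell=2$ or $\ell=3$. In either case $3^{R/2}\le n(s+1)\le n^2$, so
$R\le3\log n$. If $m\le2R$, then $\psi(R)\le2R\le6\log n$. If $m>2R$, put
$j=\lfloor(R-1)/2\rfloor$, so that $R/4\le j\le R/2$.
Proposition~\ref{pr:nec}(b) gives
\[
n\ge\binom mj\ge(2m/R)^{R/4}\ge(2+m/R)^{R/4}.
\]
Thus $\psi(R)\le6\log n$ in both cases.

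Let $\tau=\log n/\log(2+m/\log n)$. Then $\log n\le\psi(\tau)\le2\log n$, so
$\psi(R)/\psi(\tau)$ lies between positive absolute constants. For $a\ge1$ and
$y>0$ we have $\log(2+y)\le(1+\log a)\log(2+y/a)$. Hence
$\psi(ax)\ge a\psi(x)/(1+\log a)$. As $a/(1+\log a)\to\infty$, both $R/\tau$
and $\tau/R$ are bounded by absolute constants.\qed

\subsection{Proof of Theorem~\ref{th:sharp}}

The upper bound in (\ref{eq:two}) is Proposition~\ref{pr:nec}(c) with $\ell=2$.
The lower bound is trivial if $R>\log n$, and otherwise it follows from
(\ref{eq:low}). Note that
\[
\log\binom{m+\lfloor\log n\rfloor}{m}\le m\log\{e(1+m^{-1}\log n)\}.
\]
The right side is $o(\log n)$ when $m=o(\log n)$, and it is $O(\log\log n)$ for
fixed $m$. Together with $\log(s+1)\le(2/u)\log n$, this proves (a) and the
lower bound in (b).

For the upper bound in (b), let $X$ be large and let $q$ be the least power of
2 with $q\ge X^u(\log X)^2$. Call a prime $s\in(X,2X]$ exceptional if some
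design with $s^u$ runs and $m$ factors at $s$ levels has $2^{R(D)}\ge q$. For
such a prime, Proposition~\ref{pr:nec}(d) gives $sF=1+kq$ for an integer $k$,
where $0<|1+kq|\le(2X)^{u+1}$. There are $O\{X/(\log X)^2\}$ possible values of
$k$. For each of them, $1+kq$ has at most $u+1$ prime divisors greater than
$X$. Hence only $O\{X/(\log X)^2\}$ primes in $(X,2X]$ are exceptional. Summing
over dyadic intervals and using the prime number theorem shows that the
exceptional primes have density zero among the primes. For all other primes,
\[
R(D)<\log q\le\log n+2\log\log s+1 .
\]
Neither upper bound uses the strength of $D$.\qed

\subsection{Proof of Theorem~\ref{th:lh}}

Part (a) is Theorem~\ref{th:ex} with $r=1$ and $s=n$. For (b), let $n$ be an
odd prime, and let $R\ge2$ be the largest resolution of a Latin hypercube with
$n$ runs and $m$ factors. The derivation of (\ref{eq:low}) applies with $u=1$
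and $r=1$, and gives $R\ge\log n-O(\log\log n)$. The count of exceptional
primes in the preceding proof uses only $1\le u<m$, so it gives the upper
bound.\qed

\end{document}
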